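# The Error Exponent Trade-off for Testing a Markov Tree Is Determined by Three Nodes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Markov tree distribution is tested against all distributions that are Markov on other trees, with the false alarm probability required to decay at a prescribed exponential rate. For every rate and every finite alphabet, the worst-case type-II error exponent is shown to be a minimum of three-node problems. A least favorable tree is obtained by moving one end of one edge to a neighboring node. The trade-off is attained by a test that examines at most eight variables at a time. For forests a second kind of move is needed, and one independent variable can lower the exponent by an arbitrarily large factor. For Gaussian models the trade-off is derived in closed form.**

***Index Terms*—Error exponent trade-off, Markov forests, Least favorable distribution, Bottleneck edge, Time sharing.**

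## I. Introduction

Deciding whether samples come from a given tree distribution $p$, or from an unknown distribution on a different tree, is a composite hypothesis testing problem with $d^{d-2}-1$ alternative structures on $d$ nodes. Tan, Anandkumar and Willsky [1] solved it for a fixed type-I (false alarm) error probability. They found that the worst-case type-II error exponent is governed by one *bottleneck edge*. The least favorable tree replaces this edge by an edge between two nodes at distance two.

In this paper, we ask whether the hardest alternative remains local when false alarms must decay like $e^{-nr}$. For $r=0$, locality follows from the data-processing inequality along the tree. For $r>0$, the relevant mutual informations are evaluated under a distribution within divergence $r$ of $p$, which need not be Markov on the tree. Moreover, the resulting optimization is not convex, so a distant node that carries no information about an edge might still serve the alternative as a time-sharing variable.

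We prove that locality holds at every $r$ (Theorem 3). The proof has two parts. First, every wrong tree either violates the true tree locally or violates it at two disjoint edges in a particular relative position. Second, time sharing is needed at only one of two such edges. Time sharing is a real obstacle: the bound obtained from one violated edge can be too small by any factor, and in a forest an independent node can reduce the true exponent by any factor (Proposition 6). For Gaussian models we show that the whole trade-off is an explicit function of the exponent found in [1] (Theorem 7).

The trade-off for simple hypotheses is due to Hoeffding [2]. Tomamichel and Hayashi [3] expressed it through Rényi information measures, in a range of rates, when the alternative consists of product distributions or of Markov chains on one fixed three-node path. Lapidoth and Pfister [4] determined the whole curve for product alternatives on two nodes and gave a computer-verified example in which it is not convex. The corresponding reversed divergence is studied in [5]. In these works the alternative has a single graph.

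For varying graphs, Jog and Loh [6] computed the forward divergence caused by a missing edge, which corresponds to $r=0$. Li, Wei, Wang and Yuan [7] reduced the Chernoff information between two Gaussian trees related by one weight-preserving graft to a three-node calculation. They also showed that two grafts can be harder to detect than one. In contrast, we minimize over all trees and all parameters, at every rate. All proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Notation and Preliminaries

Let $V=\{1,\dots,d\}$, with $d\ge3$ unless stated otherwise. The alphabet $\mathcal X$ is finite except where Gaussian models are specified. Logarithms are natural, and $\widehat\mu^n$ is the type of $n$ i.i.d. samples. We identify an edge $e=(i,j)$ with its set of endpoints. For a distribution $Q$ and a set $S$ of nodes, $Q_S$ is the marginal on $S$, and
$$I_Q(e|S):=I_Q(X_i;X_j\mid X_S).$$
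The mutual information of a distribution $\pi$ on $\mathcal X^2$ is $I(\pi)$.

A distribution is *Markov on* a forest if it factorizes over the nodes and edges of that forest. Separation in the forest then implies conditional independence [8].

### B. The Hypothesis Testing Problem

Let $p$ be a positive distribution whose minimal graph is a forest $F_0=(V,E_0)$ with $E_0\neq\emptyset$. When $F_0$ is connected we call it $T_0$. The hypotheses are
$$H_0:\mathbf x^n\sim p,\qquad H_1:\mathbf x^n\sim q\ \text{ for some } q\in\Lambda_1, \tag{1}$$
where $\Lambda_1$ consists of all distributions Markov on a forest that omits an edge of $F_0$. Since $d\ge3$, that forest can be extended to a spanning tree omitting the same edge. For finite $\mathcal X$ we allow zeros in $q$, so that $\Lambda_1$ is the compact closure of the alternative in [1].

### C. Definition of the Error Exponent Trade-off

Fix $\alpha\in(0,1)$ and $r\ge0$. The *worst-case type-II error exponent at false alarm rate $r$* is
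$$J^*(p,r):=\sup\Big\{\liminf_{n\to\infty}-\frac1n\log\sup_{q\in\Lambda_1}q^n(A_n)\ :\ p^n(A_n^c)\le\alpha e^{-nr}\ \ \forall n\Big\}, \tag{2}$$
where the $A_n$ are acceptance regions for $H_0$. Our converses use fixed alternatives, so taking the worst case over $q$ outside the limit gives the same values. In particular, $J^*(p,0)$ is the exponent of [1].

## III. Tests Against the Set of Wrong Trees

### A. The Hoeffding Test

The Hoeffding test accepts when $D(\widehat\mu^n\|p)\le r+O(\frac{\log n}{n})$. Its performance is classical [2], [9].

**Proposition 1 (Variational Form of the Exponent):** For finite $\mathcal X$ and $d\ge2$,
$$J^*(p,r)=\min\{D(Q\|q): D(Q\|p)\le r,\ q\in\Lambda_1\}. \tag{3}$$

A minimizing $q$ is called a *least favorable distribution* (LFD). Problem (3) is non-convex, has $|\mathcal X|^d$ unknowns in $Q$ alone, and ranges over all wrong trees.

### B. The Witness Test

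Suppose the graph of $p$ is a tree $T_0$. A node $k\notin e$ is *adjacent* to $e\in E_0$ if it is a neighbor in $T_0$ of an endpoint of $e$. A node $k$ *splits* $e$ in another spanning tree $T$ if it is an interior node of the $T$-path between the endpoints of $e$. We write $T_0\setminus e$ for the forest left after deleting both endpoints of $e$.

A *single witness* is a pair $w=(e,k)$ with $k$ adjacent to $e$. We set
$$V_w:=e\cup\{k\},\qquad \Delta_w(Q):=I_Q(e|k).$$

A *double witness* is a tuple $w=(e_1,k_1,e_2,k_2)$, with $e_1,e_2\in E_0$ and $k_1\notin e_1$, such that $e_1$, $k_1$ and $k_2$ all lie in one component $C_2$ of $T_0\setminus e_2$. Let $C_1$ be the component of $T_0\setminus e_1$ containing $k_1$, and let $l_m$ be the unique node of $C_m$ adjacent to $e_m$. Define
$$S_1:=\{k_1,l_1\}\cup(\{l_2\}\cap C_1),\qquad S_2:=S_1\cup e_1\cup\{k_2,l_2\}.$$
Then $S_m\subset C_m$ for $m=1,2$, because $l_1$ lies on the path from $k_1$ to $e_1$. We set
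$$V_w:=S_2\cup e_2,\qquad \Delta_w(Q):=I_Q(e_1|S_1)+I_Q(e_2|S_2).$$

There are at most $d^4$ witnesses, and each has $|V_w|\le8$. A tree $T$ *exhibits* a single witness if $k$ splits $e$ in $T$. It exhibits a double witness if $k_m$ splits $e_m$ in $T$ for both $m$.

**Proposition 2 (Existence of Witnesses):** Every spanning tree $T\ne T_0$ exhibits a witness $w$. For this $w$, every $q$ Markov on $T$ and every $Q$ satisfy
$$\Delta_w(Q)\le D(Q_{V_w}\|q_{V_w}). \tag{4}$$

Double witnesses cannot be omitted. If $T_0$ is the path $1-2-\cdots-6$, the tree with edges $(1,4),(1,5),(1,6),(2,6),(3,6)$ exhibits no single witness.

The *witness test* with threshold $\gamma$ has acceptance region
$$A_n(\gamma):=\{\mathbf x^n:\Delta_w(\widehat\mu^n)\ge\gamma\ \text{ for every witness } w\}. \tag{5}$$
It depends on $p$ only through $T_0$ and the choice of $\gamma$.

## IV. Results for a Simple Null Hypothesis

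### A. The Trade-off for Tree Distributions

For $e\in E_0$ and $k\notin e$, define the three-node exponent
$$J_{e|k}(r):=\min\{I_Q(e|k):Q\in\mathcal P(\mathcal X^3),\ D(Q\|p_{e\cup\{k\}})\le r\}. \tag{6}$$
The following is our main result.

**Theorem 3 (Error Exponent Trade-off for Trees):** Let $\mathcal X$ be finite and let the graph of $p$ be a tree $T_0$. For every $r\ge0$,
$$J^*(p,r)=\min_{e\in E_0}\ \min_{k\text{ adjacent to }e}J_{e|k}(r). \tag{7}$$
Suppose the minimum is attained by $e=(i,j)$, a neighbor $k$ of $j$, and a minimizer $Q$ of (6). Then
$$q^*(\mathbf x)=Q(x_k)\,Q(x_i|x_k)\,Q(x_j|x_k)\;p(x_{V\setminus\{i,j,k\}}|x_i,x_j,x_k) \tag{8}$$
is an LFD. It is Markov on the tree obtained from $T_0$ by replacing $(i,j)$ with $(i,k)$.

Thus (3) reduces to at most $(d-1)(d-2)$ problems whose size does not depend on $d$. At $r=0$ we have $J_{e|k}(0)=I(p_{i,j})-I(p_{i,k})$, and (7) becomes the formula of [1, Thm. 3].

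By Theorem 3, any pair $(Q,q)$ can be replaced by a pair whose alternative has the form (8), without increasing $D(Q\|p)$ or $D(Q\|q)$. Hence a local move also gives the nearest wrong tree in the reversed divergence $D(q\|p)$, in Chernoff information, and in every Rényi divergence of order between 0 and 1.

The location of the bottleneck can depend on $r$. Appendix F gives a binary three-node chain in which it passes from one edge to the other.

**Theorem 4 (Optimality of the Witness Test):** In the setting of Theorem 3, if $\gamma\le J^*(p,r)$, then for all $n$,
$$p^n(A_n(\gamma)^c)\le d^4(n+1)^{|\mathcal X|^8}e^{-nr},\qquad \sup_{q\in\Lambda_1}q^n(A_n(\gamma))\le(n+1)^{|\mathcal X|^8}e^{-n\gamma}.$$

The usual bounds for the Hoeffding test contain the factor $(n+1)^{|\mathcal X|^d}$. The factors in Theorem 4 remain subexponential even when $d=e^{o(n)}$.

### B. Extension to Forest Distributions

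Call $(e,k)$ *admissible* if $e\in E_0$ and $k$ is either adjacent to $e$ in $F_0$ or in a different component of $F_0$.

**Theorem 5 (Error Exponent Trade-off for Forests):** For finite $\mathcal X$ and every $r\ge0$,
$$J^*(p,r)=\min_{(e,k)\text{ admissible}}J_{e|k}(r), \tag{9}$$
and (8) is an LFD. If $k$ lies in another component, this LFD is Markov on the forest obtained by replacing $(i,j)$ with the two edges $(i,k)$ and $(j,k)$.

At $r=0$ the new terms equal $I(p_e)$. They then matter only if $e$ is an entire component, a case that must be added to the formula in [1, Thm. 5]. For $r>0$ their effect can be much larger.

**Proposition 6 (Unbounded Effect of Time Sharing):** For every $\varepsilon\in(0,1)$ there is an $r>0$ for which the following hold.

(a) There are positive distributions $p_{1,2}$ and $p_3$, with $|\mathcal X|=3$, such that
$$J^*(p_{1,2}\,p_3,\,r)<\varepsilon\,J^*(p_{1,2},\,r).$$

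(b) There is a positive $p$ whose graph is the path $1-2-3-4$, with $|\mathcal X|=9$, such that
$$J_{(1,2)|4}(r)<\varepsilon\,J^*(p,r).$$

In (a), the alternative uses the independent variable $X_3$ to switch between two product approximations of $p_{1,2}$. Every LFD then has the graph $1-3-2$, with more edges than $F_0$. This strengthens the non-convexity found in [4], and the proof needs no numerical computation. Part (b) shows that Theorem 3 cannot be proved by arguing that a distant node $k$ always gives a larger value in (6).

### C. Gaussian Distributions

Now let $p$ and all members of $\Lambda_1$ be nondegenerate zero-mean Gaussians, and put
$$J_0:=\min_{(e,k)\text{ admissible}}I_p(e|k).$$
For a tree, $J_0$ is the exponent in [1, Cor. 4].

**Theorem 7 (Error Exponent Trade-off for Gaussian Forests):** For $0\le r\le J_0$,
$$\operatorname{arcosh}e^{J^*(p,r)}+\operatorname{arcosh}e^{r}=\operatorname{arcosh}e^{J_0}. \tag{10}$$
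For $r\ge J_0$ we have $J^*(p,r)=0$.

The curve is symmetric in the two exponents and depends on $p$ only through $J_0$. In contrast to the discrete case, one bottleneck edge serves for all $r$.

### D. Comparison to Structure Learning

Let the graph of $p$ be a tree, and let $K(p)$ be the error exponent of the Chow-Liu algorithm [10], which was studied in [11], [12]. The presentation of [1] at ISIT asked how the learning and detection exponents are related. Define
$$C^*(p):=\inf\{r:J^*(p,r)\le r\},\qquad R^*(p):=\inf\{r:J^*(p,r)=0\}.$$
By Theorems 3 and 7, both are determined by three-node marginals.

**Corollary 8 (Bounds on the Learning Exponent):** We have $K(p)\ge C^*(p)$. No estimator that is consistent on all positive tree models has an error exponent above $R^*(p)$ at $p$. For Gaussian trees, $R^*(p)=J_0$ and
$$\frac{J_0}4\le\frac12\log\frac{1+e^{J_0}}2\le K(p)\le J_0. \tag{11}$$

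At every Gaussian tree, the Chow-Liu exponent is therefore at least one quarter of the exponent of any consistent estimator.

## V. Generalization to a Composite Null Hypothesis

Let $\Lambda_0$ be a compact set of positive distributions, or of nondegenerate zero-mean Gaussians, all with minimal graph $T_0$. Define $J^*(\Lambda_0,r)$ by imposing the constraint in (2) for every $p\in\Lambda_0$.

**Corollary 9 (Composite Null Hypothesis):** $J^*(\Lambda_0,r)=\inf_{p\in\Lambda_0}J^*(p,r)$.

For example, take the unit-variance Gaussians on $T_0$ whose edge correlations satisfy $\eta_1\le|\rho_e|\le1-\eta_2$, as in [1, Prop. 7]. Their trade-off is (10) with
$$J_0=\frac12\log\frac{1-\eta_1^2(1-\eta_2)^2}{1-\eta_1^2}.$$

## VI. Conclusion

We determined the trade-off between the two error exponents for testing a Markov forest against all forests that omit one of its edges. For a tree, a move to an adjacent node is least favorable at every rate. For a disconnected forest, an edge may instead be routed through an independent node. Our proof relies on the chain rule for divergence, which leaves a natural question: is the nearest wrong tree also a local move in total variation distance?

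## Appendix: Proofs

### A. Proof of Proposition 1

We use two standard facts [9]. For a distribution $P$ on an alphabet of size $N$,
$$P^n\big(D(\widehat\mu^n\|P)\ge x\big)\le(n+1)^Ne^{-nx}. \tag{12}$$
On any alphabet, and along any subsequence,
$$\liminf Q^n(B_n)>0\ \Longrightarrow\ \limsup-\tfrac1n\log P^n(B_n)\le D(Q\|P). \tag{13}$$

If $D(Q\|p)<r$, then (13) and the constraint in (2) force $Q^n(A_n)\to1$. If $Q=p$, then $Q^n(A_n)\ge1-\alpha$. A second use of (13) gives, on any alphabet,
$$J^*(p,r)\le D(Q\|q)\quad\text{for all } q\in\Lambda_1,\ \text{ if } Q=p \text{ or } D(Q\|p)<r. \tag{14}$$

For a minimizer of (3), first make $q$ positive by mixing its root marginals and edge kernels with uniform distributions. Then mix $Q$ with $p$. Applying (14) and removing the two perturbations in reverse order proves the upper bound in (3).

For the lower bound, accept when $D(\widehat\mu^n\|p)\le r_n$, where $r_n:=r+\frac1n\log((n+1)^{|\mathcal X|^d}/\alpha)$. By (12), this test meets the constraint in (2). Its type-II error is at most $(n+1)^{|\mathcal X|^d}e^{-nm_n}$, where $m_n$ is the minimum in (3) at rate $r_n$. By compactness and lower semicontinuity of $D$, the numbers $m_n$ converge to the minimum at rate $r$. ∎

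### B. Proof of Proposition 2

Assume that $T$ exhibits no single witness. We construct a double witness.

Root $T_0$ arbitrarily. Among the edges of $T_0$ missing from $T$, choose $e_2=(j,i)$, with $j$ the parent of $i$, so that $j$ has maximal depth. For a child $c$ of $j$, let $B_c$ consist of $c$ and its descendants. By maximality, every edge of $T_0$ inside $B_c$ belongs to $T$. Let $C$ be the set of nodes other than $j$ and its descendants.

*Claim 1: A $T$-path starting at $j$ that meets $B_c$ first meets it at $c$.*

Suppose it first meets $B_c$ at $g\ne c$. Continuing from $g$ to $c$ inside $B_c$ gives the $T$-path from $j$ to $c$. The penultimate node of that path is a child of $c$. It splits $(j,c)$ and is adjacent to it, a contradiction.

*Claim 2: Every node that splits an edge $(j,h)\in E_0$ lies in $C$.*

Otherwise the node lies in some $B_c$. By Claim 1, $c$ occurs no later on the $T$-path from $j$ to $h$. Then $c$ splits $(j,h)$ and is adjacent to it, a contradiction.

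Since $e_2$ is not in $T$, some node $k_2$ splits it, and $k_2\in C$ by Claim 2. Hence $j$ has a parent $l$, and $C$ is a component of $T_0\setminus e_2$. Let $u$ be the node preceding $l$ on the $T$-path from $j$ to $l$. Deleting the edge $(u,l)$ divides $T$ into two sides. We find a node $v\in C$ on the side opposite to $l$.

- If $u=j$, take $v=k_2$. The node $l$ is adjacent to $e_2$ and so does not split it. Therefore the $T$-path from $j$ to $k_2$ avoids $l$.
- If $u\ne j$, take $v=u$. Since $u$ splits $(j,l)$, it lies in $C$ and is not a $T_0$-neighbor of $l$.

The $T_0$-path from $v$ to $l$ lies in $C$, and one of its edges, $e_1$, joins the two sides. The $T$-path between the endpoints of $e_1$ uses the edge $(u,l)$.

If $l\notin e_1$, then $k_1:=l$ splits $e_1$. Suppose instead that $l\in e_1$. In both cases above $u\notin e_1$, so $u$ splits $e_1$. This rules out $u=j$, because $j$ is adjacent to $e_1$. Hence $k_1:=u$ lies in $C$. Either way, $T$ exhibits the double witness $(e_1,k_1,e_2,k_2)$.

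It remains to prove (4). For a double witness, expand $D(Q_{V_w}\|q_{V_w})$ by the chain rule in the order
$$S_1,\quad e_1,\quad S_2\setminus(S_1\cup e_1),\quad e_2. \tag{15}$$
Since $k_m\in S_m$ splits $e_m$, the law of $X_{e_m}$ given $X_{S_m}$ under $q$ is a product. The divergence from a distribution $\pi$ to any product is at least $I(\pi)$. Hence the second and fourth terms are at least $I_Q(e_1|S_1)$ and $I_Q(e_2|S_2)$, and the other two are nonnegative. For a single witness, use the order $k,e$. ∎

### C. Removing Time Sharing

The next lemma is the main analytic step. It borrows an idea from constrained Markov decision processes, where one constraint requires randomization in at most one state [13].

**Lemma 10 (Double Witnesses Are Dominated):** If $w$ is a double witness and $D(Q_{V_w}\|p_{V_w})\le r$, then
$$\Delta_w(Q)\ge\min\{J_{e_1|l_1}(r),\,J_{e_2|l_2}(r)\}.$$

*Proof:* Mixing $Q$ with $p$ preserves the hypothesis, and $\Delta_w$ is continuous. We may therefore assume that $Q$ is positive.

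Write $U_m:=X_{l_m}$ and $Y_m:=X_{e_m}$. Let $Z:=U_1$ if $l_2\in C_1$, and $Z:=Y_1$ otherwise. In both cases we write $Z=z(U_1,Y_1)$. Define
$$W:=Q_{U_2|Z},\qquad g(z):=D\big(W(\cdot|z)\,\big\|\,p_{U_2|Z=z}\big).$$
If $l_2=l_1$ or $l_2\in e_1$, the two kernels are the same deterministic map and $g=0$. For $u\in\mathcal X$ and $\pi\in\mathcal P(\mathcal X^2)$, define the nonnegative costs
$$c_1(u,\pi):=D(\pi\|p_{Y_1|U_1=u})+\sum_y\pi(y)\,g(z(u,y)),\qquad c_2(u,\pi):=D(\pi\|p_{Y_2|U_2=u}).$$

*Step 1: A feasible point.* Let $\Pi_m:=Q_{Y_m|X_{S_m}}$, regarded as a function of $X_{S_m}$. It takes values in a finite set $\mathcal A_m$ of positive distributions. Consider pairs $\nu=(\nu_1,\nu_2)$ of nonnegative arrays, with $\nu_m$ indexed by $\mathcal X\times\mathcal A_m$, that satisfy
$$\sum_\pi\nu_1(u,\pi)=Q_{U_1}(u)\quad\text{for all } u, \tag{16}$$
$$\sum_\pi\nu_2(u',\pi)=\sum_{u,\pi,y}\nu_1(u,\pi)\,\pi(y)\,W(u'|z(u,y))\quad\text{for all } u'. \tag{17}$$
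Set
$$R(\nu):=D(Q_{U_1}\|p_{U_1})+\sum_{m,u,\pi}\nu_m(u,\pi)\,c_m(u,\pi),\qquad G(\nu):=\sum_{m,u,\pi}\nu_m(u,\pi)\,I(\pi).$$

Let $\nu_m^0$ be the law of $(U_m,\Pi_m)$ under $Q$. Given $(U_m,\Pi_m)=(u,\pi)$, the law of $Y_m$ is $\pi$. It follows that $\nu^0$ satisfies (16) and (17), and that $G(\nu^0)=\Delta_w(Q)$.

We claim that $R(\nu^0)\le r$. Expand $D(Q_{V_w}\|p_{V_w})$ in the order (15). Since $l_m\in S_m\subset C_m$, we have $p_{Y_m|X_{S_m}}=p_{Y_m|U_m}$. The second and fourth terms are therefore $\mathbb E_Q D(\Pi_m\|p_{Y_m|U_m})$ for $m=1,2$. It suffices to show that the first and third terms sum to at least $D(Q_{U_1}\|p_{U_1})+\mathbb E_Qg(Z)$.

- If $l_2\in C_1$, then $l_1,l_2\in S_1$. The first term is at least $D(Q_{U_1U_2}\|p_{U_1U_2})$, which is the required quantity.
- If $l_2\notin C_1$, the first term is at least $D(Q_{U_1}\|p_{U_1})$. Either $l_2\in e_1$, or $e_1$ separates $l_2$ from $S_1$, so $p_{U_2|X_{S_1},Y_1}=p_{U_2|Y_1}$. By data processing and convexity, the third term is at least $\mathbb E_Qg(Y_1)$.

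*Step 2: An extreme point.* Minimize the linear function $G$ over nonnegative $\nu$ subject to (16), (17) and $R(\nu)=R(\nu^0)$. The feasible set is a nonempty bounded polytope with $2|\mathcal X|+1$ equality constraints. Hence some minimizer $\nu$ has at most $2|\mathcal X|+1$ nonzero entries.

Each of the $2|\mathcal X|$ rows $\nu_m(u,\cdot)$ is nonzero. For $m=1$ this follows from (16). For $m=2$ it follows from (17), because every value of $Z$ receives positive weight and every $u'$ has $W(u'|z)>0$ for some $z$.

Consequently, at most one row has more than one nonzero entry. There is therefore an $m\in\{1,2\}$ such that each row $\nu_m(u,\cdot)$ is supported on a single distribution $\pi_u$.

*Step 3: A three-node distribution.* For this $m$, define a law of $(U_m,Y_m)$ by $Q'(u,y):=\nu_m(u,\pi_u)\,\pi_u(y)$. Then
$$I_{Q'}(e_m|l_m)=\sum_u\nu_m(u,\pi_u)\,I(\pi_u)\le G(\nu)\le\Delta_w(Q).$$
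It remains to check that $D(Q'\|p_{U_mY_m})\le r$.

Let $\widetilde Q$ be the law obtained by drawing $(U_1,\pi)\sim\nu_1$, then $Y_1\sim\pi$, and then $U_2\sim W(\cdot|Z)$. By convexity,
$$D(\widetilde Q_{U_1Y_1}\|p_{U_1Y_1})+\mathbb E_{\widetilde Q}\,g(Z)\le R_1:=D(Q_{U_1}\|p_{U_1})+\sum_{u,\pi}\nu_1(u,\pi)c_1(u,\pi).$$
If $m=1$, then $Q'=\widetilde Q_{U_1Y_1}$, and its divergence from $p_{U_1Y_1}$ is at most $R_1\le R(\nu)\le r$.

If $m=2$, then $Q'_{U_2}=\widetilde Q_{U_2}$ by (17). Data processing and the chain rule give
$$D(\widetilde Q_{U_2}\|p_{U_2})\le D(\widetilde Q_Z\|p_Z)+\mathbb E_{\widetilde Q}\,g(Z)\le R_1.$$
Hence $D(Q'\|p_{U_2Y_2})\le R_1+\sum_{u,\pi}\nu_2(u,\pi)c_2(u,\pi)=R(\nu)\le r$. ∎

### D. Proofs of Theorems 3, 4 and 5

*Theorem 3.* Let $J_{\rm loc}(r)$ be the right side of (7). By definition for single witnesses, and by Lemma 10 for double witnesses,
$$D(Q_{V_w}\|p_{V_w})\le r\ \Longrightarrow\ \Delta_w(Q)\ge J_{\rm loc}(r). \tag{18}$$
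Let $(Q,q)$ be feasible in (3), and let $w$ be a witness exhibited by a tree $T\ne T_0$ on which $q$ is Markov. Data processing, (4) and (18) give $D(Q\|q)\ge\Delta_w(Q)\ge J_{\rm loc}(r)$.

Conversely, take $i,j,k,Q$ as in the theorem and put $\bar Q:=Q\cdot p(x_{V\setminus\{i,j,k\}}|x_i,x_j,x_k)$. Then
$$D(\bar Q\|p)=D(Q\|p_{i,j,k})\le r,\qquad D(\bar Q\|q^*)=I_Q(e|k)=J_{\rm loc}(r).$$
The set $\{i,j,k\}$ is connected in $T_0$. The last factor of (8) is therefore the product of the kernels $p(x_v|x_{v'})$, where $v'$ is the neighbor of $v$ toward this set. So $q^*$ is Markov on the stated tree and belongs to $\Lambda_1$. ∎

*Theorem 4.* If the test rejects, then by (18) some witness has $D(\widehat\mu^n_{V_w}\|p_{V_w})>r$. Apply (12) and a union bound. If the test accepts, then for each $q\in\Lambda_1$ the witness supplied by Proposition 2 has $D(\widehat\mu^n_{V_w}\|q_{V_w})\ge\gamma$. Apply (12) again. ∎

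*Theorem 5.* The construction of $\bar Q$ and $q^*$ works for every admissible pair, since $e\cup\{k\}$ meets each component of $F_0$ in a connected or empty set. This gives the upper bound and the graph of $q^*$.

For the lower bound, let $(Q,q)$ be feasible in (3). Let $q$ be Markov on a spanning tree $T$ that omits an edge of a component $H$ of $F_0$.

If some edge $e$ of $H$ is split by a node $k$ outside $H$, the chain rule gives $D(Q\|q)\ge I_Q(e|k)\ge J_{e|k}(r)$.

Otherwise $T$ induces a spanning tree on the nodes of $H$. It differs from $H$, so $H$ has at least three nodes, and $q_H$ is Markov on it. Proposition 1 and Theorem 3, applied to $p_H$, show that $D(Q\|q)\ge D(Q_H\|q_H)\ge J_{e|k}(r)$ for some adjacent pair in $H$. ∎

### E. Proof of Proposition 6

We first build examples with zeros. Fix $0<\delta<\varepsilon/80$. Let $0<\theta\le\min\{\delta/4,1/90\}$ be sufficiently small, and put $\kappa:=\theta^2/2$. On $\{\pm1\}^2$, let $P_\theta(x,y):=(1+\theta xy)/4$. Define $\beta$, $r_1$ and $r$ by
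$$\log\frac{1-\beta}{\beta}=\kappa(1-\delta)^2,\qquad r_1:=-\log\beta,\qquad r:=r_1-\kappa\delta^2/4.$$
Let $(X,Y)$ have law $P:=\beta\,\mathbf 1_{(0,0)}+(1-\beta)P_\theta$, where $\mathbf 1_{(0,0)}$ is a point mass.

*Step 1: Two inequalities.* Any $Q\ll P$ has the form $(1-t)\mathbf 1_{(0,0)}+tQ_\pm$, with $Q_\pm$ on $\{\pm1\}^2$. If $h$ denotes binary entropy, then
$$I(Q)=h(t)+tI(Q_\pm),\qquad D(Q\|P)=r_1-h(t)+t\big[D(Q_\pm\|P_\theta)-\kappa(1-\delta)^2\big].$$
In particular,
$$D(Q\|P)\ge r_1-I(Q)-\kappa. \tag{19}$$
We also claim that
$$I(Q)\le\kappa\delta^2/4\ \Longrightarrow\ D(Q\|P)\ge r_1-2I(Q). \tag{20}$$

For $t\le1/2$ this follows from $t\kappa\le t\le h(t)\le I(Q)$. For $t>1/2$ we have $I(Q_\pm)\le\kappa\delta^2/2$. Write $D_\pm:=D(Q_\pm\|P_\theta)$. With moments taken under $Q_\pm$, Pinsker's inequality gives
$$\theta\le|\theta-\mathbb EXY|+|\operatorname{Cov}(X,Y)|+|\mathbb EX\,\mathbb EY|\le\sqrt{2D_\pm}+\sqrt{2I(Q_\pm)}+2D_\pm.$$
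If $D_\pm<\kappa(1-\delta)^2$, the right side is less than $\theta(1-\delta+\delta/\sqrt2+\theta)<\theta$, which is impossible. Thus $D(Q\|P)\ge r_1-h(t)$, and (20) follows.

By (20), the two-node exponent $\min\{I(Q):D(Q\|P)\le r\}$ is at least $\kappa\delta^2/8$.

*Step 2: A biased coin.* Under the null, let $B$ be Bernoulli$(\delta/4)$ and independent of $(X,Y)$. Let $Q$ keep the law of $B$, and give $(X,Y)$ the law $\mathbf 1_{(0,0)}$ when $B=0$ and $P_{2\delta\theta}$ when $B=1$. As $\theta\to0$,
$$D(P_{2\delta\theta}\|P_\theta)\sim\kappa(1-2\delta)^2,\qquad I(P_{2\delta\theta})\sim4\kappa\delta^2.$$
Hence, for small $\theta$,
$$D(Q\|P\,p_B)=r_1-\frac{\kappa\delta}{4}\big(2\delta-3\delta^2+o(1)\big)<r,\qquad I_Q(X;Y|B)\le2\kappa\delta^3. \tag{21}$$
With $(X_1,X_2,X_3)=(X,Y,B)$, the ratio of $J_{(1,2)|3}(r)$ to the two-node exponent is at most $16\delta<\varepsilon$.

*Step 3: The path.* Let $U,U'$ be uniform on three letters, with $(X,Y)$, $B$, $U$ and $U'$ independent. Put
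$$X_1=X,\quad X_2=(Y,U),\quad X_3=(U,U'),\quad X_4=(U',B).$$
This distribution is Markov on the path, and (21) gives $J_{(1,2)|4}(r)\le2\kappa\delta^3$. We now bound the four adjacent exponents from below.

The variable $U$ is a function of both $X_2$ and $X_3$. Under $p$ it is independent of $X_k$ for $k=1,4$. Every feasible $Q$ therefore satisfies
$$I_Q(X_2;X_3|X_k)\ge H_Q(U|X_k)\ge\log3-r>1/3,$$
since $r\le\log2+\kappa$. The same argument with $U'$ gives $J_{(3,4)|2}(r)>1/3$.

Finally, $S:=X_3$ is uniform on nine letters and independent of $(X,Y)$ under $p$. Suppose a feasible $Q$ has $I_Q(X;Y|S)\le\kappa\delta^2/40$. Averaging (19) over $S$ gives $D(Q_S\|p_S)\le2\kappa$. By Pinsker's inequality, $Q_S(s)\ge1/9-\theta\ge1/10$ for every $s$. Each conditional law $Q_{XY|S=s}$ then satisfies the hypothesis of (20), so
$$D(Q_{XYS}\|P\,p_S)\ge r_1-\kappa\delta^2/20>r,$$
a contradiction. Since $I_Q(X_1;X_2|X_3)\ge I_Q(X;Y|S)$, all adjacent exponents are at least $\kappa\delta^2/40$. The ratio in (b) is thus at most $80\delta<\varepsilon$.

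*Step 4: Positivity.* Pad the alphabets to a common size. Mix each root marginal and edge kernel with a uniform distribution, using weight $\eta$. As $\eta\to0$, compactness and joint lower semicontinuity of $D$ preserve the lower bounds up to $o(1)$. The strictly feasible distribution in (21) remains feasible. Every edge retains positive mutual information, so the minimal graphs are as stated. Proposition 1 and Theorems 3 and 5 now give (a) and (b). ∎

### F. A Bottleneck That Moves

Let $\epsilon$ be small and $\theta^2=1.7\epsilon$. Let $X_2$ be a uniform bit and $X_1=X_2B$, with $B$ an independent Bernoulli$(2\epsilon)$ variable. Let $X_3$ be $X_2$ flipped independently with probability $(1-\theta)/2$. Then $I(p_{1,2})\sim\epsilon\log2$ and $I(p_{2,3})\sim0.85\epsilon$, so the bottleneck at $r=0$ is $(1,2)$.

Now take $r=0.9\epsilon$. Making $X_3$ an independent uniform bit costs divergence $-\frac12\log(1-\theta^2)<r$, so $J_{(2,3)|1}(r)=0$.

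On the other hand, suppose $Q\ll p$ and $I_Q(X_1;X_2|X_3)=0$. For each $x_3$, $Q$ must vanish on $\{X_1=1,X_3=x_3\}$ or on $\{X_2=0,X_3=x_3\}$. It therefore vanishes on an event of $p$-probability at least $\epsilon$, and $D(Q\|p)>\epsilon$. Hence $J_{(1,2)|3}(r)>0$, and the bottleneck is $(2,3)$. Both conclusions survive the perturbation in Step 4 above.

### G. Proof of Theorem 7

Let $z_{e|k}$ be the inverse hyperbolic tangent of the partial correlation of $X_e$ given $X_k$. Then $I_p(e|k)=\log\cosh z_{e|k}$.

Suppose $k$ is in the component of $e=(i,j)$ and is nearer to $j$. Then $I_p(e|k)=I(p_{i,j})-I(p_{i,k})$. By data processing, this does not increase when $k$ is replaced by the neighbor of $j$ toward $k$. Hence
$$\zeta:=\operatorname{arcosh}e^{J_0}=\min_{e\in E_0,\ k\notin e}|z_{e|k}|>0.$$
For $r\le J_0$, put $t:=\operatorname{arcosh}e^r$. We must show that $J^*(p,r)=\log\cosh(\zeta-t)$. Define
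$$\mathbf M(s):=\begin{pmatrix}\cosh s&\sinh s\\ \sinh s&\cosh s\end{pmatrix},\qquad \det\mathbf M(s)=1,\quad \mathbf M(s)^{-1}\mathbf M(s')=\mathbf M(s'-s).$$

*Converse.* Take an admissible pair attaining $J_0$. After rescaling $X_i$ and $X_j$, possibly with a sign change, their covariance given $X_k$ is $\mathbf M(\zeta)$. For $0\le s\le\zeta$, form $Q$ and $q$ from $p$ by changing only this conditional covariance, to
$$\frac{\mathbf M(\zeta-s)}{\cosh s}\qquad\text{and}\qquad\frac{\cosh(\zeta-s)}{\cosh s}\,\mathbf I,$$
respectively. Then $q$ has the form (8), so $q\in\Lambda_1$. The Gaussian divergence formula gives
$$D(Q\|p)=\log\cosh s,\qquad D(Q\|q)=\log\cosh(\zeta-s).$$
Apply (14) and let $s\uparrow t$, or take $s=0$ if $r=0$. Monotonicity in $r$ covers $r>J_0$.

*Achievability.* Let $\widehat z_{e|k}$ be the sample version of $z_{e|k}$, computed with the known mean zero. For every nondegenerate zero-mean Gaussian, every $n\ge3$ and every $s\ge0$,
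$$\Pr\big(|\widehat z_{e|k}-z_{e|k}|\ge s\big)\le(\cosh s)^{-(n-2)}. \tag{22}$$
The exponential rate here is classical. We derive the bound from the law of Mauchly's sphericity statistic [14].

Drop the subscripts, and rescale so that the conditional covariance is $\mathbf M(z)$. The residual scatter matrix $\mathbf S$, after regression on $X_k$, is Wishart with $n-1$ degrees of freedom and scale $\mathbf M(z)$. Put $\mathbf W:=\mathbf M(z)^{-1/2}\mathbf S\,\mathbf M(z)^{-1/2}$. We have $\sqrt{S_{11}S_{22}}=\sqrt{\det\mathbf W}\cosh\widehat z$ and $S_{12}=\sqrt{\det\mathbf W}\sinh\widehat z$. Therefore
$$\operatorname{tr}\mathbf W=(S_{11}+S_{22})\cosh z-2S_{12}\sinh z\ge2\sqrt{\det\mathbf W}\,\cosh(\widehat z-z).$$

The density of $\mathbf W$ is proportional to $(\det\mathbf W)^{(n-4)/2}e^{-\operatorname{tr}\mathbf W/2}$. Write its diagonal entries as $a(1\pm v\cos\varphi)$ and its off-diagonal entry as $av\sin\varphi$. Then $v$ has density proportional to $v(1-v^2)^{(n-4)/2}$ on $(0,1)$. Thus $1-v^2=4\det\mathbf W/(\operatorname{tr}\mathbf W)^2$ has distribution function $y^{(n-2)/2}$, and (22) follows.

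Let $r<J_0$. Define $t_n$ by $d^2(\cosh t_n)^{-(n-2)}=\alpha e^{-nr}$, so that $t_n\to t<\zeta$. For $n\ge3$, accept when $|\widehat z_{e|k}|\ge\zeta-t_n$ for all $e\in E_0$ and $k\notin e$. For $n<3$, always accept. By (22) and a union bound, the constraint in (2) holds.

Every $q\in\Lambda_1$ has $z_{e|k}=0$ for some such pair. For large $n$, (22) bounds its acceptance probability by $(\cosh(\zeta-t_n))^{-(n-2)}$. ∎

### H. Proofs of Corollaries 8 and 9

*Corollary 8.* Let $Q$ be the type or, in the Gaussian case with $n\ge d$, the zero-mean Gaussian with the sample covariance. If the Chow-Liu algorithm errs, some $q\in\Lambda_1$ has likelihood at least that of $p$, so $D(Q\|q)\le D(Q\|p)$. By (14), $J^*(p,r)<r$ for every $r>D(Q\|p)$. Hence $D(Q\|p)\ge C^*(p)$. This event has exponent at least $C^*(p)$. For finite alphabets that is (12). For Gaussians it is Cramér's theorem for the sample covariance, whose rate function is $D(Q\|p)$.

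Some $q\in\Lambda_1$ has $D(q\|p)=R^*(p)$, by (3) or by taking $s=\zeta$ in Appendix G. Approximate $q$ by positive distributions $q'$ whose minimal graph is a spanning tree other than $T_0$. Under $q'$, a consistent estimator differs from $T_0$ with probability tending to one. By (13), its exponent at $p$ is at most $D(q'\|p)$, which tends to $R^*(p)$.

In the Gaussian case, (10) gives $R^*(p)=J_0$ and
$$C^*(p)=\log\cosh(\zeta/2)=\tfrac12\log\tfrac{1+e^{J_0}}2\ge J_0/4.\qquad ∎$$

*Corollary 9.* The upper bound holds because a test for $\Lambda_0$ is a test for each of its members.

For finite alphabets, use (5) with
$$\gamma_n:=\inf_{p\in\Lambda_0}J^*\Big(p,\ r+\tfrac1n\log\big(d^4(n+1)^{|\mathcal X|^8}/\alpha\big)\Big).$$
Theorem 4 applies to every $p\in\Lambda_0$. By (3), compactness and lower semicontinuity, $\gamma_n\to\inf_{p\in\Lambda_0}J^*(p,r)$.

For Gaussians, use the test of Appendix G with the smallest value of $\zeta$ over $\Lambda_0$. ∎

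## References

[1] V. Y. F. Tan, A. Anandkumar, and A. S. Willsky, "Error exponents for composite hypothesis testing of Markov forest distributions," in *Proc. IEEE Intl. Symp. Info. Th.*, 2010, pp. 1613–1617, and accompanying slides.

[2] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, vol. 36, no. 2, pp. 369–401, 1965.

[3] M. Tomamichel and M. Hayashi, "Operational interpretation of Rényi information measures via composite hypothesis testing against product and Markov distributions," *IEEE Trans. Info. Th.*, vol. 64, no. 2, pp. 1064–1082, 2018.

[4] A. Lapidoth and C. Pfister, "Testing against independence and a Rényi information measure," arXiv:1805.11059, 2018.

[5] L. Schmitt, F. Girardi, and L. Burri, "Tumula information and doubly minimized Petz Rényi lautum information," arXiv:2603.17005, 2026.

[6] V. Jog and P.-L. Loh, "On model misspecification and KL separation for Gaussian graphical models," arXiv:1501.02320, 2015.

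[7] B. Li, S. Wei, Y. Wang, and J. Yuan, "Chernoff information between Gaussian trees," arXiv:1712.09742, 2017.

[8] S. Lauritzen, *Graphical Models*. Oxford University Press, 1996.

[9] I. Csiszár and P. Shields, *Information Theory and Statistics: A Tutorial*. Now Publishers, 2004.

[10] C. K. Chow and C. N. Liu, "Approximating discrete probability distributions with dependence trees," *IEEE Trans. Info. Th.*, vol. 14, no. 3, pp. 462–467, 1968.

[11] V. Y. F. Tan, A. Anandkumar, L. Tong, and A. S. Willsky, "A large-deviation analysis of the maximum-likelihood learning of Markov tree structures," *IEEE Trans. Info. Th.*, vol. 57, no. 3, 2011.

[12] V. Y. F. Tan, A. Anandkumar, and A. S. Willsky, "Learning Gaussian tree models: Analysis of error exponents and extremal structures," arXiv:0909.5216, 2009.

[13] K. W. Ross, "Randomized and past-dependent policies for Markov decision processes with multiple constraints," *Operations Research*, vol. 37, no. 3, pp. 474–477, 1989.

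[14] J. W. Mauchly, "Significance test for sphericity of a normal $n$-variate distribution," *Ann. Math. Statist.*, vol. 11, no. 2, pp. 204–209, 1940.
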